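# A short convergence proof for the hybrid Kaczmarz - Conjugate Gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

C. Popa proved that his hybrid Kaczmarz - Conjugate Gradient algorithm converges to a least squares solution for every real matrix without zero rows, every right hand side and every starting vector. We give a short, self-contained proof of this theorem, for all relaxation parameters in $(0,2)$ at once. As in the original theorem, arithmetic is exact. The CG part of the algorithm stops after at most $\mathrm{rank}(A)$ steps, and from then on each Kaczmarz sweep contracts the error. Both facts are proved directly from the recursions. No CG error estimate, singular value decomposition, generalized inverse or perturbation argument is needed.

**MS Classification:** 65F10, 65F20

**Key words and phrases:** Kaczmarz algorithm, Conjugate Gradient method, finite termination, inconsistent and rank-deficient least squares problems

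## 1 Introduction

Algebraic models of computerized tomography lead to least squares problems

$$\|Ax-b\|=\min! \tag{1}$$

in which the real $m\times n$ matrix $A$ may have any rank and the data $b\in\mathbb R^m$ need not lie in its range. Kaczmarz's method [5, 10] works with one row of $A$ at a time, but in general it solves (1) only when $Ax=b$ is consistent. Popa's Kaczmarz Extended algorithm (KE) [6] removes this restriction by correcting $b$ during the iteration, at the price of working with the columns of $A$ too. In [7] he replaced the column step by a step of the Generalized Conjugate Gradient method (GCG), which can be carried out by rows. The main result of [7], Theorem 3, says that the resulting algorithm KECG converges and identifies its limit. Theorem 4 there extends this to relaxed projections.

The proof in [7] treats KECG as a Kaczmarz iteration that is perturbed at every step. It uses Tanabe's matrix description of a sweep [10] to write the error as a sum over all earlier CG errors, and it bounds these by a geometric estimate quoted from Kammerer and Nashed [4]. The later analysis of KE in [8] has the same form.

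Our observation is that the perturbation never has to be estimated. It vanishes after finitely many steps, and until then it moves the iterate only along rows of $A$, which does not affect the limit. Thus KECG behaves like a two-stage method, which first makes the system consistent and then solves it. Methods designed in two stages were given by Björck and Elfving [1] and by Dumitrescu [2].

The two facts we use are classical. Finite termination of CG is due to Hestenes and Stiefel [9] (see Hayami [3] for singular systems), and the contraction property of a sweep is in Tanabe [10]. We prove both in full. Our contribution is the reduction of Popa's theorem to these two facts alone, which we have not seen elsewhere.

Section 2 recalls the two component algorithms. Section 3 contains the proof and compares it with that of [7]. Section 4 gives a small example.

## 2 The Kaczmarz and Generalized CG algorithms

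We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the euclidean scalar product and norm, $R(\cdot)$ and $N(\cdot)$ for range and null space, and $P_S$ for the orthogonal projection onto a subspace $S$. The rows $A_1,\dots,A_m$ of $A$, regarded as column vectors, are assumed nonzero. They span $R(A^T)=N(A)^\perp$. We put $r=\mathrm{rank}(A)$. The solution set of (1) is

$$LSS(A;b)=\{x : Ax=P_{R(A)}(b)\},$$

and its element of minimal norm, $x_{LS}$, lies in $R(A^T)$.

Fix $\omega\in(0,2)$. For $\beta\in\mathbb R^m$ and $x\in\mathbb R^n$ let

$$f_i(\beta;x)=x-\omega\,\frac{\langle x,A_i\rangle-\beta_i}{\|A_i\|^2}\,A_i,\qquad i=1,\dots,m. \tag{2}$$

A Kaczmarz sweep with right hand side $\beta$ is the map $(f_1\circ\dots\circ f_m)(\beta;\cdot)$, in which $f_m$ acts first.

The GCG method is needed only for the system $A^Ty=0$ with starting vector $b$. In this case formulas (9) of [7] read as follows.

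**Algorithm GCG.** Write $g^k=-AA^Ty^k$. Let $y^0=b$ and $p^0=g^0$. As long as $g^k\ne0$, set

$$y^{k+1}=y^k+\frac{\|g^k\|^2}{\|A^Tp^k\|^2}\,p^k,\qquad p^{k+1}=g^{k+1}+\frac{\|g^{k+1}\|^2}{\|g^k\|^2}\,p^k. \tag{3}$$

Once $g^K=0$, set $y^k=y^K$ for all $k\ge K$.

**Remark 1** The last rule is the usual stopping convention. It is left implicit in [7], but it is needed there as well, since (3) would otherwise contain $0/0$.

## 3 The mixed Kaczmarz - CG algorithm

**Algorithm KECG** ([7]). Let $x^0\in\mathbb R^n$ and let $(y^k)_{k\ge0}$ be generated by GCG. For $k=0,1,\dots$ set

$$b^{k+1}=b-y^{k+1},\qquad x^{k+1}=(f_1\circ\dots\circ f_m)(b^{k+1};x^k). \tag{4}$$

In [7] the name KECG refers to $\omega=1$, and the relaxed version is called KECGRP.

**Lemma 1** *Algorithm GCG never divides by zero, and $b-y^k=P_{R(A)}(b)$ for all $k\ge r$.*

**Proof.** As long as $g^k\neq0$, put $u^k=p^k/\|g^k\|^2$. Then (3) becomes

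$$u^k=\sum_{j=0}^k\frac{g^j}{\|g^j\|^2},\qquad y^{k+1}=y^k+\frac{u^k}{\|A^Tu^k\|^2}. \tag{5}$$

Since $g^j-g^{j+1}=AA^T(y^{j+1}-y^j)$, this gives

$$\langle u^i,\,g^j-g^{j+1}\rangle=\frac{\langle A^Tu^i,A^Tu^j\rangle}{\|A^Tu^j\|^2}. \tag{6}$$

We show by induction that the $g^k$ are pairwise orthogonal. Suppose that $g^0,\dots,g^k$ are defined, nonzero and pairwise orthogonal. By (5), for $i,j\le k$,

$$\langle u^i,g^j\rangle=1\ \text{ if } j\le i,\qquad \langle u^i,g^j\rangle=0\ \text{ if } j>i. \tag{7}$$

In particular $1=\langle u^k,g^k\rangle=-\langle A^Tu^k,A^Ty^k\rangle$, so $A^Tu^k\ne0$ and $y^{k+1}$ is defined. Taking $i=j=k$ in (6) gives $\langle u^k,g^{k+1}\rangle=0$. For $i=k$ and $j<k$, the left side of (6) is $1-1=0$, so $A^Tu^k\perp A^Tu^j$. Then (6) with the two indices exchanged gives $\langle u^j,g^{k+1}\rangle=\langle u^j,g^k\rangle=0$. Hence $g^{k+1}$ is orthogonal to $u^0,\dots,u^k$, which by (5) span the same space as $g^0,\dots,g^k$. This completes the induction.

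All $g^k$ lie in the $r$-dimensional space $R(A)$, so the algorithm reaches $g^K=0$ for some $K\le r$. Then $\|A^Ty^K\|^2=-\langle g^K,y^K\rangle=0$, that is, $y^K\perp R(A)$. Also $b-y^K\in R(A)$ by (5). Therefore $b-y^K=P_{R(A)}(b)$, and $y^k=y^K$ for $k\ge K$. ∎

Let $P_i$ be the linear map $f_i(0;\cdot)$, and let $Q=P_1\cdots P_m$.

**Lemma 2** *There is $q\in[0,1)$ such that $\|Qe\|\le q\|e\|$ for all $e\in R(A^T)$.*

**Proof.** Expanding the square gives, for every $e\in\mathbb R^n$,

$$\|P_ie\|^2=\|e\|^2-\omega(2-\omega)\frac{\langle e,A_i\rangle^2}{\|A_i\|^2}\le\|e\|^2 .$$

A nonzero $e\in R(A^T)$ is not orthogonal to all the rows. Let $i$ be the largest index with $\langle e,A_i\rangle\neq0$. Then $P_{i+1},\dots,P_m$ fix $e$, so

$$\|Qe\|=\|P_1\cdots P_ie\|\le\|P_ie\|<\|e\|.$$

Take for $q$ the maximum of $\|Qe\|$ on the unit sphere of $R(A^T)$, which is compact. ∎

**Theorem 1** *Suppose that $A$ has no zero row and $\omega\in(0,2)$. For all $b\in\mathbb R^m$ and $x^0\in\mathbb R^n$, the sequence (4) converges to*

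$$x^*=P_{N(A)}(x^0)+x_{LS}\in LSS(A;b). \tag{8}$$

*Moreover, with $q<1$ from Lemma 2,*

$$\|x^{k+1}-x^*\|\le q\,\|x^k-x^*\|\qquad\text{for all }k\ge r-1. \tag{9}$$

**Proof.** We have $Ax^*=Ax_{LS}=P_{R(A)}(b)$, so $x^*\in LSS(A;b)$. Put $e^k=x^k-x^*$. The vector $e^0=P_{R(A^T)}(x^0)-x_{LS}$ lies in $R(A^T)$. Each map (2) adds a multiple of a row to $x$, whatever $\beta$ is. Hence $e^k\in R(A^T)$ for all $k$.

For $k\ge r-1$, Lemma 1 gives $b^{k+1}=Ax^*$. By (2), $f_i(Ax^*;x)-x^*=P_i(x-x^*)$, so $e^{k+1}=Qe^k$. Lemma 2 now gives (9), and therefore $e^k\to0$. ∎

The case $\omega=1$ of the convergence statement is Theorem 3 of [7], and the general case is Theorem 4 of [7].

**Remark 2** The sum in (5) and the relations (7) are, up to scaling, those of Hestenes and Stiefel [9]. The proof of Lemma 2 is the standard argument for products of projections; compare [10].

**Remark 3** The proof in [7] has four ingredients, which compare with ours as follows.

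- *The CG error estimate.* It is quoted in [7] as Theorem 2. Its usual derivation starts from the orthogonality proved in Lemma 1, and goes on to minimization over Krylov spaces, a spectral decomposition and a polynomial bound. We stop at the orthogonality.
- *Tanabe's description of a sweep.* It is quoted in [7] as (21)–(24). It comprises a matrix $F$ with $Q+FA=I$, a splitting $Q=P_{N(A)}\oplus\tilde Q$ with $\|\tilde Q\|<1$, and the formula $x_{LS}=(I-\tilde Q)^{-1}FP_{R(A)}(b)$. We need only the norm inequality, which is Lemma 2.
- *The accumulation of errors.* Lemma 2 and estimates (32)–(34) of [7] expand and bound the effect of all earlier CG errors. This step disappears.
- *Relaxation.* For $\omega\ne1$, [7] appeals to [6]. Here it only contributes the factor $\omega(2-\omega)$.

## 4 An example

Let $A=\mathrm{diag}(2,1)$, $b=(1,4)^T$ and $\omega=1$, so that $r=2$ and $x^*=(\tfrac12,4)^T$. From (5) we get

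$$g^0=(-4,-4)^T,\qquad y^1=\left(-\tfrac35,\tfrac{12}5\right)^T,\qquad g^1=\left(\tfrac{12}5,-\tfrac{12}5\right)^T,\qquad y^2=0 .$$

For every $x^0$ it follows that $x^1=(\tfrac45,\tfrac85)^T$ and $x^2=x^*$. If $x^0=x^*$, the first step increases the error. So the restriction on $k$ in (9) cannot simply be dropped.

The example also shows that estimate (12) of [7] needs a larger constant. With the singular values $\sigma_1=2$ and $\sigma_2=1$, it would give

$$\|y^1\|\le\frac{\|A^Tb\|}{\sigma_2}\cdot\frac{\sigma_1-\sigma_2}{\sigma_1+\sigma_2}=\frac{\sqrt{20}}3<\frac32,$$

whereas $\|y^1\|>\frac{12}5$. The standard bound has an additional factor $2$ (see [3, Section 4]). Inserting it does not affect the conclusion of [7], and our proof does not use the estimate.

**Final remarks.** The convergence of KECG, with or without relaxation, follows from the orthogonality of the vectors $g^k$ and the strict decrease of the norm in a sweep. From iteration $r-1$ on, the error contracts by the factor $q$ of the consistent Kaczmarz method. The argument gives no bound for the earlier iterations, where the perturbation estimate of [7], with the corrected constant, remains informative. Like [7], it does not address rounding errors.
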